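\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathsf{F}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\T}{\Sigma^{*}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\eval}{\mathsf{eval}}
\newcommand{\ctor}{\mathsf{ctor}}
\newcommand{\dtor}{\mathsf{dtor}}
\newcommand{\prim}{\mathsf{corecPrim}}
\newcommand{\ctop}{\mathsf{corecTop}}
\newcommand{\flex}{\mathsf{corecFlex}}
\newcommand{\SCons}{\mathsf{SCons}}
\newcommand{\pows}{\mathsf{pows}}
\newcommand{\Nat}{\mathsf{Nat}}

\title{Corecursion Up-to from Free Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

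\begin{abstract}
This paper gives a short proof of the theorem behind Blanchette, Popescu, and
Traytel's extensible corecursion: a guarded equation has exactly one solution,
even when well-behaved operations occur both below and above the guards. The
codatatype can be the final coalgebra of any functor. The operations can come
from any signature functor that has free algebras, provided they obey a natural
one-step rule (an abstract GSOS rule). The solution is a single call to the
primitive corecursor. Its existence and uniqueness both follow from one lemma
about free algebras, without constructing a distributive law. Under the usual
additional assumptions about relators and content functions, we also derive
coinduction up-to and the mixed fixpoint theorem.
\end{abstract}

\section{Introduction}

A logic of total functions can admit a circular definition only if some
function satisfies it. For infinite data, the basic source of such functions
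is primitive corecursion, which places each self-call immediately below a
constructor at the root of the right-hand side. Many harmless definitions have
another shape. If $\oplus$ is pointwise addition of streams, then
\[
  \pows \;=\; \SCons\;1\;\pows \,\oplus\, \SCons\;0\;\pows
\]
describes $1,2,4,8,\ldots$, although its outermost symbol is not a constructor.

Blanchette, Popescu, and Traytel \cite{bpt} support such definitions through
two corecursors, $\ctop$ and $\flex$. Their central theorem
\cite[Theorem~6]{bpt} says that, for operations obeying a parametric one-step
rule, both corecursors exist and are determined by their characteristic
equations. They attribute the first half to Bartels \cite{bartels} and the
second to Milius, Moss, and Schwencke \cite{mms}. The established route to the
theorem has four stages:
\begin{enumerate}
\item Extend the rule to a distributive law of a free monad over a copointed
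functor. This means checking naturality and compatibility with the unit, the
multiplication, and the copoint.
\item Use the law to show that the codatatype is the final bialgebra.
\item Use the law again to turn a top-guarded equation into a bialgebra whose
morphisms correspond to solutions.
\item Pass from top-guarded to flexibly guarded equations.
\end{enumerate}

We show that a form of the third stage is all that is needed. It can be proved
directly from the rule, by comparing two homomorphisms on generators
(Lemma~\ref{lem-free}), so the distributive law and its axioms disappear. The
second stage then follows from two instances of this lemma
(Lemma~\ref{lem-final}). A third instance, with the guarded subexpressions as
generators, solves flexibly guarded equations at once (Theorem~\ref{thm-main}).

We first run the construction on the example above (Section~\ref{sec-exa}) and
then give the general argument (Section~\ref{sec-corec}). The contributions are
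the following:
\begin{itemize}
\item We prove the full theorem from two universal properties, freeness and
finality, and one computation with the naturality of the rule. The proof uses
no monad laws, relation liftings, ordinals, or limits
(Sections~\ref{sec-state}--\ref{sec-upto}).
\item We derive the two companion principles of \cite{bpt}. Coinduction up-to
needs relators that respect kernels (Section~\ref{sec-coind}). For mixed
fixpoints, the uniqueness clause needs a content function for the signature
(Section~\ref{sec-mixed}). The main proof depends on neither.
\end{itemize}
The theorems are known, and so are the individual constructions;
Section~\ref{sec-rel} says where they come from. What we offer is a shorter
path through them.

\section{Motivating Example}
\label{sec-exa}

The equation for $\pows$ has two guarded subexpressions, $\SCons\;1\;\pows$ and
$\SCons\;0\;\pows$. Let us treat them as symbols $p$ and $q$, so that the
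right-hand side becomes the formal expression $p\oplus q$. We build a machine
whose states are all formal expressions over $p$ and $q$. Its step function $c$
returns an output and a next state:
\begin{align*}
  c\;p &= (1,\;p\oplus q), \qquad c\;q = (0,\;p\oplus q),\\
  c\,(x\oplus y) &= (m+n,\;x'\oplus y')
  \quad\text{if } c\;x=(m,x') \text{ and } c\;y=(n,y').
\end{align*}
The first line removes a guard and replaces the call below it by the right-hand
side. The second line is the rule for $\oplus$. Primitive corecursion assigns
to each state $x$ its output stream $h\;x$, and our candidate for $\pows$ is
$h\,(p\oplus q)$.

The candidate solves the equation because $h$ turns formal sums into actual
sums. It is the only solution because any solution gives an interpretation of
the states that follows the machine's steps, and $h$ is the only such
interpretation. For $\oplus$, both facts are easy to check by hand. In general,
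a rule may copy its arguments and wrap them in arbitrary expressions, and the
operations may be infinitary. The two lemmas of the next section establish the
same facts in that generality.

\section{The Corecursors}
\label{sec-corec}

We fix two functors $\F$ and $\Sigma$ on sets, which describe one layer of
output and one layer of syntax. Sections~\ref{sec-alg} and~\ref{sec-prim} state
all that we assume about them for the main theorem. The notation mostly follows
\cite{bpt}. We write $\langle u,v\rangle$ for the pairing of two functions and
$[u,v]$ for case distinction on a sum.

\subsection{Functors and Free Algebras}
\label{sec-alg}

An \emph{algebra} is a set $X$ with a function $\alpha_X:\Sigma X\to X$. A
\emph{homomorphism} is a function $k:X\to Y$ between algebras such that
$k\circ\alpha_X=\alpha_Y\circ\Sigma k$.

We assume that for each set $A$ the datatype
$\T A=\mathsf{lfp}\,(\lambda X.\;A+\Sigma X)$ of formal expressions exists, with
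constructors $\leaf:A\to\T A$ and $\op:\Sigma(\T A)\to\T A$. Its recursion
principle says that $(\T A,\op)$ is the free algebra on $A$:
\begin{description}
\item[Freeness:] For every algebra $X$ and every $u:A\to X$, there is exactly
one homomorphism $u^\sharp:\T A\to X$ with $u^\sharp\circ\leaf=u$.
\end{description}
The action of $\T$ on functions is $\T v=(\leaf\circ v)^\sharp$. Evaluation in
an algebra $X$ is $\eval=\id^\sharp:\T X\to X$. For every homomorphism $k$, we have
\begin{equation}\label{eq-sharp}
  k\circ u^\sharp=(k\circ u)^\sharp,\qquad
  \eval\circ\T u=u^\sharp,\qquad
  k\circ\eval=\eval\circ\T k,
\end{equation}
since in each case the two sides are homomorphisms that agree on leaves.

\subsection{Primitive Corecursion}
\label{sec-prim}

A \emph{coalgebra} is a set $X$ with a function $c:X\to\F X$. A \emph{coalgebra
map} from $(X,c)$ to $(Y,d)$ is a function $k:X\to Y$ such that
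$d\circ k=\F k\circ c$. We assume that the codatatype $\J=\mathsf{gfp}\;\F$
exists, with mutually inverse functions $\ctor:\F\J\to\J$ and $\dtor:\J\to\F\J$:
\begin{description}
\item[Finality:] For every coalgebra $(X,c)$, there is exactly one coalgebra
map $\prim\;c$ from $(X,c)$ to $(\J,\dtor)$.
\end{description}

\subsection{The Corecursion State}
\label{sec-state}

A \emph{corecursion state} consists of a function $f:\Sigma\J\to\J$, which
makes $\J$ an algebra, and a family of functions
$\Lambda:\Sigma(X\times\F X)\to\F(\T X)$, one for each set $X$, subject to two
conditions:
\begin{description}
\item[Naturality:] $\F(\T u)\circ\Lambda=\Lambda\circ\Sigma(u\times\F u)$ for
every function $u$.
\item[Well-behavedness:]
$\dtor\circ f=\F\,\eval\circ\Lambda\circ\Sigma\langle\id,\dtor\rangle$.
\end{description}
This covers the states of \cite{bpt}, where
$\Sigma=\mathsf{K}_1+\cdots+\mathsf{K}_n$ and $f=[f_1,\ldots,f_n]$. Their
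parametricity condition, applied to the graph of $u$, is naturality.

For an algebra $X$, let $X^+$ be the algebra on $X\times\F X$ with structure
\[
  \langle\,\alpha_X\circ\Sigma\,\fst,\;\F\,\eval\circ\Lambda\,\rangle
  \;:\;\Sigma(X\times\F X)\to X\times\F X .
\]
By construction, $\fst:X^+\to X$ is a homomorphism. Moreover,
\begin{equation}\label{eq-plus}
  \text{if $k:X\to Y$ is a homomorphism, so is $k\times\F k:X^+\to Y^+$.}
\end{equation}
In the first component, this holds because $k\circ\fst$ is a homomorphism. In
the second, \eqref{eq-sharp} and naturality give
\[
  \F k\circ\F\,\eval\circ\Lambda
  =\F\,\eval\circ\F(\T k)\circ\Lambda
  =\F\,\eval\circ\Lambda\circ\Sigma(k\times\F k).
\]

\begin{example}
For streams with addition, $\F X=\Nat\times X$ and $\Sigma X=X^2$. An element
of $X^+$ is a value together with a proposed head and tail, and the operation
of $X^+$ is
\[
  (x,(m,x'))\oplus(y,(n,y'))=(x\oplus y,\;(m+n,\;x'\oplus y')).
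\]
\end{example}

\subsection{Models}
\label{sec-models}

A \emph{model} is an algebra $X$ with a function $c:X\to\F X$ such that
$\langle\id,c\rangle:X\to X^+$ is a homomorphism. The first component of this
condition is trivial, and the second reads
\[
  c\circ\alpha_X=\F\,\eval\circ\Lambda\circ\Sigma\langle\id,c\rangle .
\]
Thus well-behavedness says exactly that $(\J,\dtor)$ is a model.

The key lemma builds the machine of Section~\ref{sec-exa} from a prescribed
step $r$ on the leaves. It also says that a homomorphism into a model follows
the machine everywhere as soon as it does so on the leaves.

\begin{lemma}\label{lem-free}
For every $r:B\to\F(\T B)$, there is a model $(\T B,c_r)$ such that, for every
model $(Y,d)$ and every homomorphism $k:\T B\to Y$,
\[
  k\text{ is a coalgebra map}
  \quad\Longleftrightarrow\quad
  d\circ k\circ\leaf=\F k\circ r .
\]
\end{lemma}

\begin{proof}
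The homomorphism $\langle\leaf,r\rangle^\sharp:\T B\to(\T B)^+$ has first
component $\leaf^\sharp=\id$, by~\eqref{eq-sharp}. Call its second component
$c_r$. Then $(\T B,c_r)$ is a model, and $c_r\circ\leaf=r$.

By definition, $k$ is a coalgebra map exactly when the functions
\[
  \langle\id,d\rangle\circ k
  \qquad\text{and}\qquad
  (k\times\F k)\circ\langle\id,c_r\rangle
\]
are equal. Both are homomorphisms $\T B\to Y^+$, the second by~\eqref{eq-plus}.
So they are equal exactly when they agree on leaves, which is the stated
condition.
\end{proof}

\begin{lemma}\label{lem-final}
For every model $(X,c)$, the function $h=\prim\;c$ is a homomorphism.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem-free} to $r=\F\,\leaf\circ c:X\to\F(\T X)$. If $u$ is a
coalgebra map from $(X,c)$ to a model $(Y,d)$, then $u^\sharp$ is a coalgebra
map from $(\T X,c_r)$ to $(Y,d)$, because
\[
  d\circ u^\sharp\circ\leaf=d\circ u=\F u\circ c=\F(u^\sharp)\circ r .
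\]
Taking $u=\id$ and $u=h$ shows that $h\circ\id^\sharp$ and $h^\sharp$ are
coalgebra maps from $\T X$ to $\J$. By finality, they are equal. Precomposing
both with $\op\circ\Sigma\,\leaf$ yields $h\circ\alpha_X=f\circ\Sigma h$.
\end{proof}

\subsection{Corecursion Up-to}
\label{sec-upto}

A specification of a function $g:A\to\J$ assigns a formal right-hand side
$s\;a$ to each argument $a$. Elements of $A$ at the leaves stand for calls to
$g$, a layer of $\F$ stands for a guard, and a layer of $\T$ stands for a
context of operations. There are two formats, each with its characteristic
equation:
\begin{description}
\item[Top-guarded:] $s:A\to\F(\T A)$, with
\begin{equation}\label{eq-top}
  g=\ctor\circ\F(g^\sharp)\circ s .
\end{equation}
\item[Flexibly guarded:] $s:A\to\T(\F(\T A))$, with
\begin{equation}\label{eq-flex}
  g=(\ctor\circ\F(g^\sharp))^\sharp\circ s .
\end{equation}
\end{description}
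Expanding each $u^\sharp$ to $\eval\circ\T u$ gives the diagrams that specify
$\ctop$ and $\flex$ in \cite[Figure~2]{bpt}.

\begin{theorem}\label{thm-main}
Assume that $\F$ has a final coalgebra $\J$, that $\Sigma$ has free algebras,
and that $(f,\Lambda)$ is a corecursion state. For every set $A$ and every
$s:A\to\T(\F(\T A))$, equation~\eqref{eq-flex} has exactly one solution, namely
\[
  \flex\;s=(\prim\;c_r)\circ s,\qquad\text{where } r=\F(s^\sharp).
\]
For every $s:A\to\F(\T A)$, equation~\eqref{eq-top} has exactly one solution,
namely $\ctop\;s=\flex\,(\leaf\circ s)$.
\end{theorem}

\begin{proof}
Let $B=\F(\T A)$ be the set of guarded expressions. Then $s:A\to\T B$ and
$s^\sharp:\T A\to\T B$, so $r:B\to\F(\T B)$, as Lemma~\ref{lem-free} requires.
Put $h=\prim\;c_r$. For $g:A\to\J$, define the homomorphism
\[
  E\,g=(\ctor\circ\F(g^\sharp))^\sharp:\T B\to\J ,
\]
so that \eqref{eq-flex} reads $g=E\,g\circ s$. For every homomorphism
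$k:\T B\to\J$,
\begin{align*}
  k=h
  &\iff \dtor\circ k\circ\leaf=\F k\circ\F(s^\sharp)
     &&\text{by finality and Lemma~\ref{lem-free}}\\
  &\iff k\circ\leaf=\ctor\circ\F((k\circ s)^\sharp)
     &&\text{by \eqref{eq-sharp} and $\ctor=\dtor^{-1}$}\\
  &\iff k=E\,(k\circ s)
     &&\text{by freeness.}
\end{align*}

\emph{Existence.} By Lemma~\ref{lem-final}, we may take $k=h$. Hence
$h=E\,(h\circ s)$, and precomposing with $s$ shows that $h\circ s$
solves~\eqref{eq-flex}.

\emph{Uniqueness.} If $g$ solves~\eqref{eq-flex}, take $k=E\,g$. Then
$k\circ s=g$, so $k=E\,(k\circ s)$. Hence $k=h$ and $g=h\circ s$.

Finally, $E\,g\circ\leaf=\ctor\circ\F(g^\sharp)$, so \eqref{eq-top} for $s$ is
the same equation as \eqref{eq-flex} for $\leaf\circ s$.
\end{proof}

This completes the proof of \cite[Theorem~6]{bpt}. It never mentions an element
of a set. It therefore holds unchanged in any category with binary products in
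which the free algebras and the final coalgebra exist.

\subsection{Coinduction Up-to}
\label{sec-coind}

Property~\eqref{eq-plus} also yields the matching proof principle
\cite[Theorem~10]{bpt}. For this subsection, assume that $\F$ and $\Sigma$ have
monotone relators that respect kernels:
\[
  \mathsf{Frel}\,(\ker q)=\ker(\F q),\qquad
  \Sigma\mathsf{rel}\,(\ker q)=\ker(\Sigma q)
\]
for every function $q$, where $\ker q$ relates the elements with equal images.
The canonical relators of functors that preserve weak pullbacks have this
property, because they commute with graphs, converses, and composition.

A \emph{congruence} is an equivalence relation $C$ on $\J$ such that
$\Sigma\mathsf{rel}\;C\;z\;z'$ implies $C\,(f\,z)\,(f\,z')$. By the assumption,
the kernel of any homomorphism out of $\J$ is a congruence. We write
$\mathsf{cl}\;R$ for the least congruence that contains $R$.

\begin{theorem}
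Assume a corecursion state and relators as above. If $R\;j\;j'$ implies
$\mathsf{Frel}\,(\mathsf{cl}\;R)\,(\dtor\;j)\,(\dtor\;j')$ for all $j,j'\in\J$,
then $R\;j\;j'$ implies $j=j'$.
\end{theorem}

\begin{proof}
Let $q:\J\to Q$ be the quotient by $\mathsf{cl}\;R$. The function $\Sigma q$ is
surjective, since $q$ has a section, and its kernel is contained in that of
$q\circ f$. So $Q$ has an algebra structure that makes $q$ a homomorphism.
By~\eqref{eq-plus}, $(q\times\F q)\circ\langle\id,\dtor\rangle$ is a
homomorphism too. Its kernel contains $R$ by hypothesis, and hence contains
$\mathsf{cl}\;R$. Therefore $\F q\circ\dtor=d\circ q$ for some $d:Q\to\F Q$.
Finality gives $(\prim\;d)\circ q=\id$, so $q$ is injective.
\end{proof}

\section{Mixed Fixpoints}
\label{sec-mixed}

Keep the abbreviation $B=\F(\T A)$. A mixed specification is a function
$s:A\to\T(B+\T A)$, whose right summand holds the unguarded calls. It gives
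rise to two equations, for $t:A\to\T B$ and for $g:A\to\J$:
\begin{align}
  t&=[\leaf,\;t^\sharp]^\sharp\circ s, \label{eq-syn}\\
  g&=[\ctor\circ\F(g^\sharp),\;g^\sharp]^\sharp\circ s. \label{eq-sem}
\end{align}
The first unfolds only the unguarded calls. The second is the intended
definition. They are the assumption and the conclusion of
\cite[Theorem~11]{bpt}.

A \emph{content function} for $\Sigma$ assigns a subset
$\mathsf{set}\;z\subseteq X$ to each $z\in\Sigma X$, in such a way that
$\mathsf{set}\,(\Sigma u\;z)$ is the image of $\mathsf{set}\;z$ under $u$ and
$\Sigma u\;z$ depends only on the values of $u$ on $\mathsf{set}\;z$. The
bounded natural functors \cite{bnf} used in \cite{bpt} have one. The elements
of $\mathsf{set}\;z$ are the \emph{immediate subterms} of $\op\;z$. This
relation is well founded, because its well-founded part is a subalgebra that
contains all leaves. Homomorphisms between free algebras preserve it. By
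induction on it, $u^\sharp\,x$ depends only on the values of $u$ at the leaves
of $x$.

\begin{theorem}
Assume a corecursion state. If $t$ solves~\eqref{eq-syn}, then $\flex\;t$
solves~\eqref{eq-sem}. If moreover $\Sigma$ has a content function and $t$ is
the only solution of~\eqref{eq-syn}, then $\flex\;t$ is the only solution
of~\eqref{eq-sem}.
\end{theorem}

\begin{proof}
For an algebra $Y$ and a function $v:B\to Y$, call $u:A\to Y$ a
\emph{$v$-solution} if $u=[v,u^\sharp]^\sharp\circ s$. Applying $v^\sharp$
to~\eqref{eq-syn} shows that $v^\sharp\circ t$ is always a $v$-solution. For
$g=\flex\;t$ and $v=\ctor\circ\F(g^\sharp)$, we have $g=v^\sharp\circ t$, which
proves~\eqref{eq-sem}.

For uniqueness, put
$s'=[\leaf\circ\mathsf{Inl},\,\T\,\mathsf{Inr}]^\sharp\circ s:A\to\T(B+A)$.
The $v$-solutions are then the functions with $u=[v,u]^\sharp\circ s'$. Say
that $a$ \emph{calls} $a'$ if $\mathsf{Inr}\;a'$ occurs at a leaf of $s'\,a$,
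and that the call is \emph{bare} if $s'\,a=\leaf\,(\mathsf{Inr}\;a')$. Let $N$
be the set of arguments that start an infinite sequence of bare calls. Along a
bare call, the value of $t$ is unchanged. Along any other call, it passes to a
proper subterm. So every infinite sequence of calls enters $N$, and the call
relation is well founded on $A\setminus N$.

If $N$ is empty, well-founded induction shows that there is at most one
$v$-solution for each $v$. Any solution $g$ of~\eqref{eq-sem} is a $v$-solution
for $v=\ctor\circ\F(g^\sharp)$. Hence $g=v^\sharp\circ t$, and $g=\flex\;t$ by
Theorem~\ref{thm-main}.

If $N$ is not empty, every constant function $N\to\T B$ extends to a solution
of~\eqref{eq-syn}, by well-founded recursion on $A\setminus N$. Since $t$ is
unique, $\T B$ has at most one element, and so does $B$. The singleton set $1$
is a retract of the nonempty set $\T A$, so $\F 1$ is a retract of $B$. If
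$\F 1$ is empty, so is $\J$, which maps to it. If $\F 1$ is a singleton, then
$1$ is a final coalgebra. In both cases there is at most one function
$A\to\J$.
\end{proof}

\section{Related Work}
\label{sec-rel}

\paragraph{Category Theory.}
Abstract GSOS rules, their models, and the finality of $\J$ among models are
due to Turi and Plotkin \cite{tp}. Lenisa, Power, and Watanabe \cite{lpw}
identified the rules with distributive laws over copointed functors. The
algebra $X^+$ is the familiar lifting that corresponds to such a law, written
here directly in terms of $\Lambda$. Bartels \cite{bartels} proved that
top-guarded equations have unique solutions, and Hinze and James \cite{hj} gave
a calculational account that also rests on distributive laws and bialgebras.

The closest ancestor of Lemma~\ref{lem-free} is Bartels's correspondence
between solutions and bialgebra morphisms \cite[Lemmas 4.3.3 and
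4.3.4]{bartels}, restated in \cite[Proposition~3.1]{bhkr}. That correspondence
presupposes a distributive law and is combined with a separate theorem on final
bialgebras. Our version needs no such law, and it supplies the finality result
itself.

Flexibly guarded equations are the sandwiched equations of Milius, Moss, and
Schwencke \cite{mms}, who build on the distributive law. Using guarded
subexpressions as the unknowns is an instance of the rolling rule for
fixpoints, and we credit its use for these equations to them. For coinduction
up-to at this level of generality, including arguments through quotients, see
Rot, Bonsangue, and Rutten \cite{rbr}.

\paragraph{Direct Congruence Proofs.}
Jourde, Urbat, Goncharov, Tsampas, and Forster \cite[Theorem~4.5]{jourde}
recently gave a direct proof that behavioral equivalence of closed terms is a
congruence. This is the closest work to Lemma~\ref{lem-final}. Their hypotheses
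single out the maps $\eval$ and $\T h$, which also drive our proof of that
lemma, and we claim no priority for this idea. Their theorem assumes less
naturality than we do, but it concerns the initial algebra and does not address
corecursive equations.

\paragraph{Ordered Structures and Convergence.}
For streams and other infinite terms, solutions can be obtained as limits of
finite approximations, as in Czajka's elementary treatment \cite{czajka}. Pous
and Rot \cite{pr} use the final sequence to justify corecursion up to causal
operations. Their results cover polynomial functors, but their hypotheses fail
for the finite powerset functor. Theorem~\ref{thm-main} applies to that functor
as to any other with a final coalgebra.

\paragraph{Proof Assistants.}
The Isabelle/HOL development of \cite{bpt} lifts $\Lambda$ to the free algebra,
both initially and whenever an operation is registered. It was later developed
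into the AmiCo tool \cite{amico}. Our proof does not need the lifted rule. Its
counterpart is the function $c_r$, about which we use nothing beyond
Lemma~\ref{lem-free}.

\section{Conclusion}

Given free algebras, a final coalgebra, and operations that obey a natural
one-step rule, both corecursors of \cite{bpt} follow from one observation: a
homomorphism from a free model to another model is a coalgebra map if it
behaves like one on the leaves. Two uses of this observation show that
primitive corecursion on a model respects the operations, and a third gives the
unique solution. The proof has not been mechanized. It involves only finitely
many instances of the type constructors, so we expect it to carry over to
higher-order logic, where it might reduce the work needed to register an
operation.

\end{document}
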